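# Local Minima Give Quasi-Optimal Low-Rank Updates of Matrix Square Roots

Claude

*Autonomous unpublished manuscript*

**Abstract.** A low-rank correction to the square root of a perturbed matrix $A+ZZ^\top$ can be sought by minimizing the residual of an algebraic Riccati equation over a thin factor. This problem is nonconvex and has spurious local minima. We ask how inaccurate they can be. We prove that every second-order critical point has an error at most $1300\kappa^3$ times that of the best correction of the same rank, where $\kappa$ is the condition number. There is no restriction on $\kappa$, the dimension, the target rank, or the rank of the perturbation. For a perturbation of rank $k$, it follows that $O(k\log^2\kappa)$ extra columns make every local minimizer at least as accurate as the truncated SVD of the exact correction. Finally, we show that this order of overhead is necessary, even for global minimizers.

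## 1 Introduction

Whitening, Gaussian sampling and adaptive preconditioning all use square roots of matrices that change by terms of low rank. Shmueli, Drineas and Avron (2022) proposed to follow such changes with low-rank corrections. If $A$ is positive definite and $Z$ has $k$ columns, the exact correction $\Delta=(A+ZZ^\top)^{1/2}-A^{1/2}$ solves the Riccati equation
$$A^{1/2}X+XA^{1/2}+X^2=ZZ^\top .$$
Their implementation substitutes $X=UU^\top$ and minimizes the norm of the residual over $U\in\mathbb R^{n\times r}$, using the local solver of Mishra and Vandereycken (2014).

Their analysis shows that good low-rank corrections exist, and that a small residual implies a small error. It does not say whether a local solver can stop at a poor correction. This leaves two questions. How much worse than the truncated SVD of $\Delta$ can a local minimizer be? How many extra columns make up for the difference?

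In this paper we show that the loss is at most a polynomial in the condition number $\kappa$, at every second-order critical point (Theorem 7). In particular, there are no spurious local minima when $r\ge\operatorname{rank}\Delta$. We then show that the answer to the second question is $\Theta(k\log^2\kappa)$ for large $\kappa$ (Corollary 8 and Theorem 11). The overhead is additive and does not depend on the target rank or accuracy.

The proof treats the first-order condition as a linear system whose input is the part of $\Delta$ that $U$ misses. The second-order condition forces this system to be stable. Positivity of the perturbation then lets us bound the output in a norm that heavily weights the small eigenvalues of $\Delta$. As a result, $U$ cannot spend a large column on a direction in which $\Delta$ is small.

### 1.1 Related Work

Mishra and Vandereycken (2014) establish convergence of their scheme to a critical point as the rank is allowed to grow. They give no bound on the error at a fixed rank. For Lyapunov equations, Vandereycken and Vandewalle (2010) minimize an energy norm instead of the residual, and Benner and Breiten (2014) relate its local minimizers to rational interpolation. The Krylov methods of Beckermann et al. (2018, 2021) update matrix functions without nonconvex optimization. Their bounds are in terms of scalar approximation on a spectral interval, while ours compare with the best correction for the given instance.

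The closest results concern the landscape of $U\mapsto\phi(UU^\top)$, the factorization of Burer and Monteiro (2003). Under a restricted isometry assumption, local minima are close to the best low-rank approximation (Bhojanapalli et al., 2016; Park et al., 2017). Uschmajew and Vandereycken (2020) study quadratic objectives whose Hessian acts almost as the identity on low-rank matrices. For $L$-smooth, $\mu$-strongly convex $\phi$ with a minimizer of rank $r^\star\le r$, Zhang (2022) excludes spurious local minima when $r>\frac14(L/\mu-1)^2r^\star$. He also shows that $L/\mu<3$ is necessary for a general guarantee at $r=r^\star$. McRae (2026) and Criscitiello (2026) go beyond restricted isometry for other structured objectives.

The general theory does not cover our problem. Our $\phi$ is not convex, its minimizer typically has full rank, and its Hessian at the minimizer has the same condition number as $A+ZZ^\top$, which we allow to be arbitrary.

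## 2 Preliminaries

### 2.1 Notation and Basic Definitions

Let $A\in\mathbb R^{n\times n}$ be symmetric positive definite and let $0\ne Z\in\mathbb R^{n\times k}$. We write
$$D=ZZ^\top,\quad B=A+D,\quad E=A^{1/2},\quad T=B^{1/2},\quad \Delta=T-E,\quad \kappa=\frac{\lambda_{\max}(B)}{\lambda_{\min}(A)} .$$
The square root is operator monotone, so $\Delta\succeq0$. Its eigenvalues are $d_1\ge\dots\ge d_n\ge0$, and $\Delta_r$ is its truncation to the $r$ largest ones. The error of the best correction of rank at most $r$ is
$$\varepsilon_r=\|\Delta-\Delta_r\|_F=\Big(\sum_{i>r}d_i^2\Big)^{1/2}.$$
We use $\langle X,Y\rangle=\operatorname{tr}(X^\top Y)$, and $\|\cdot\|$ is the Euclidean or spectral norm. A point is *second-order critical* if the gradient vanishes there and the Hessian is positive semidefinite. Every local minimizer is such a point.

### 2.2 Two Known Inequalities

The spectra of $E$ and $T$ lie in a positive interval whose endpoints have ratio $\sqrt\kappa$, and $E\Delta+\Delta T=D$. Theorem 2.1 and Corollary 3.2 of Beckermann and Townsend (2017) therefore give the following bound. Applying them to $\Delta$ is the idea of Shmueli et al. (2022).

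**Lemma 1.** *For $j\ge 1$ and $l\ge0$ with $j+kl\le n$,*
$$d_{j+kl}\le4\exp\Big(-\frac{\pi^2l}{\log(4\sqrt\kappa)}\Big)\,d_j .$$

We also need the necessity half of Pick's theorem (see Agler and McCarthy, 2002). If a matrix function $F$ is analytic with $\|F\|\le\gamma$ in the open right half-plane, then for any points $\lambda_i$ there the block matrix
$$\Big[\frac{\gamma^2I-F(\lambda_i)F(\lambda_j)^*}{\lambda_i+\bar\lambda_j}\Big]_{i,j}$$
is positive semidefinite. It yields the following form of von Neumann's inequality.

**Lemma 2.** *Let $\Phi\succ0$ satisfy $T\Phi+\Phi T\succeq0$. Let $F$ be a real rational matrix function with $\|F(\lambda)\|\le\gamma$ for $\operatorname{Re}\lambda>0$. Suppose that real matrices $W$ and $C$ satisfy $x^\top W=x^\top CF(\lambda)$ for every eigenpair $(\lambda,x)$ of $T$. Then*
$$\operatorname{tr}(W^\top\Phi W)\le\gamma^2\operatorname{tr}(C^\top\Phi C).$$

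*Proof.* Use an orthonormal basis in which $T=\operatorname{diag}(\lambda_i)$, and let $c_i^\top$ be the rows of $C$. By Pick's theorem, the matrix with entries
$$P_{ij}=\frac{c_i^\top\big(\gamma^2I-F(\lambda_i)F(\lambda_j)^\top\big)c_j}{\lambda_i+\lambda_j}$$
is positive semidefinite. The right side of the claim minus the left side equals $\langle T\Phi+\Phi T,P\rangle\ge0$. ∎

### 2.3 Problem Statement

The residual of the Riccati equation at $UU^\top$ gives the objective
$$f(U)=\tfrac12\big\|(E+UU^\top)^2-B\big\|_F^2,\qquad U\in\mathbb R^{n\times r}.$$
At a full-rank $U$, second-order criticality does not depend on the choice of Riemannian metric, or on taking the quotient by the orthogonal group. So our results also apply to the geometry of Mishra and Vandereycken (2014).

**Problem 3.** Bound $\|UU^\top-\Delta\|_F$, over all second-order critical points $U$ of $f$, in terms of the optimal errors $\varepsilon_j$.

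The sublevel sets of $f$ are compact. Such a bound therefore controls the limiting error of any descent method that attains the second-order conditions in the limit, from any starting point. We do not study the number of iterations.

## 3 Structure of Second-Order Critical Points

Problem 3 is invariant under scaling, so in this section we assume $\lambda_{\min}(A)=1$. Then $I\preceq E\preceq T\preceq\sqrt\kappa\,I$. For a given $U$ let
$$X=UU^\top,\qquad S=E+X,\qquad Y=X-\Delta=S-T,$$
$$R=S^2-B,\qquad G=SR+RS,\qquad K=S^2+R=2S^2-T^2 .$$
Note that $S\succeq I$. With $M=(S+T)/2$ we have
$$R=TY+YS=MY+YM. \tag{1}$$
Let the columns of $Q$ and $N$ be orthonormal bases of the range of $U$ and of its orthogonal complement. Let $\sigma=\lambda_{\min}(U^\top U)$.

### 3.1 Optimality Conditions

For $V\in\mathbb R^{n\times r}$ put $H=UV^\top+VU^\top$. Direct expansion gives
$$f(U+tV)=f(U)+t\langle G,H\rangle+t^2\big[\langle G,VV^\top\rangle+\operatorname{tr}(KH^2)+\operatorname{tr}(SHSH)\big]+O(t^3). \tag{2}$$
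For the rest of the section $U$ is second-order critical. The first-order condition is $GU=0$, so $G=NN^\top GNN^\top$. Since $K\preceq2S^2$, the second-order condition implies
$$-\operatorname{tr}(V^*GV)\le q(H):=2\|SH\|_F^2+\|S^{1/2}HS^{1/2}\|_F^2 .$$
This also holds for complex $V$, still with $H=UV^\top+VU^\top$, by adding the inequalities for the real and imaginary parts. Taking $V=wv^\top$ and $u=Uv$ gives
$$-\|v\|^2\,w^*Gw\le q(uw^\top+wu^\top)\qquad(v\in\mathbb C^r,\ w\in\mathbb C^n). \tag{3}$$

Part (b) of the next lemma is a standard step in the analysis of factorized problems (Journée et al., 2010; Ha et al., 2020). Part (c) takes the place of convexity.

**Lemma 4.** *The following hold:*

(a) $\|SQ\|\le\sqrt\kappa$, $\ \|SN\|\le\sqrt\kappa$, *and* $\|G\|_F\le5\kappa\|Y\|_F$;

(b) $-G\preceq6\kappa\sigma NN^\top$;

(c) $4\|Y\|_F^2\le-\langle G,\Delta\rangle$.

*Proof.* (a) Let $u$ be a real unit vector in the range of $U$. From $u^\top Gu=0$ and Jensen's inequality,
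$$\|Su\|^3\le u^\top S^3u=u^\top SBu\le\kappa\|Su\| .$$
Thus $\|SQ\|\le\sqrt\kappa$. Also $SN=EN$, so $\|SN\|\le\sqrt\kappa$ and $\|S\|\le\sqrt{2\kappa}$. By (1),
$$\|G\|_F=\|N^\top GN\|_F\le2\|SN\|\,\|R\|_F\le2(1+\sqrt2)\kappa\|Y\|_F .$$

(b) In (3) take a real unit vector $v$ with $\|Uv\|^2=\sigma$, and a real unit vector $w$ in the range of $N$. Since $u\perp w$, we have $\|SH\|_F^2=\|Su\|^2+\sigma\|Sw\|^2\le2\kappa\sigma$. Hence $q(H)\le3\|SH\|_F^2\le6\kappa\sigma$.

(c) Use an orthonormal basis in which $Y=\operatorname{diag}(y_i)$. Since $\langle G,X\rangle=0$, Eq. (1) gives
$$-\langle G,\Delta\rangle=\langle G,Y\rangle=\langle MY+YM,\,SY+YS\rangle=\sum_{i,j}M_{ij}S_{ij}(y_i+y_j)^2 .$$
As $M=S-Y/2$, we have $M_{ij}=S_{ij}$ for $i\ne j$, so those terms are nonnegative. On the diagonal, $M_{ii}S_{ii}\ge1$. ∎

If $\operatorname{rank}U<r$ then $\sigma=0$, and if $\operatorname{rank}U=n$ then $G=0$. In both cases $G\succeq0$, and part (c) gives $X=\Delta$. From now on we may assume $\operatorname{rank}U=r<n$.

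### 3.2 Positivity on the Range of the Factor

The matrix $K$ can be indefinite, because $S$ can be far smaller than $T$ in some directions. We show that $K$ is positive definite on the range of $U$, by averaging (3) along the semigroup $e^{-tS}$.

**Lemma 5.** *Let $u\in\mathbb C^n$ be a unit vector in the range of $U$, and let $m_j=u^*S^ju$. Then*
$$u^*Ku\ge\frac{2m_2}{5m_1}.$$

*Proof.* We have $u^*Ku=m_2+u^*Ru$ and $m_1\ge1$, so we may assume $u^*Ru\le0$. Write $u=Uv$. Since $UU^\top\preceq S$, we have $U^\top S^{-1}U\preceq I$, and so $\|v\|^2\ge m_{-1}$.

Let $w_t=e^{-tS}u-c(t)u$, with a real $c(t)$ to be chosen, and let $H_t=uw_t^\top+w_tu^\top$. Since $Gu=0$ and $\int_0^\infty e^{-tS}Ge^{-tS}dt=R$, we have $\int_0^\infty w_t^*Gw_t\,dt=u^*Ru$. Integrating (3) gives
$$-m_{-1}\,u^*Ru\le\int_0^\infty q(H_t)\,dt. \tag{4}$$

Let $s_i$ be the eigenvalues of $S$, and let $u_i$ be the coordinates of $u$ in a real orthonormal eigenbasis. Let $x$ and $y$ be independent random variables, each obtained by picking $s_i$ with probability $|u_i|^2$. Then $\mathbb E\,x^j=m_j$. The entries of $H_t$ in this basis are $u_iu_j(e^{-ts_i}+e^{-ts_j}-2c(t))$, so
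$$q(H_t)=\mathbb E\big[\omega\,(e^{-tx}+e^{-ty}-2c(t))^2\big],\qquad \omega=x^2+xy+y^2 .$$
Put $\rho(x)=\mathbb E[\omega\mid x]=x^2+m_1x+m_2$, and note that $\mathbb E\,\omega=2m_2+m_1^2$. The minimizing choice of $c(t)$ gives
$$q(H_t)=\mathbb E\big[\omega\,(e^{-tx}+e^{-ty})^2\big]-\frac{4\big(\mathbb E[\rho(x)e^{-tx}]\big)^2}{2m_2+m_1^2}.$$
Integrating, and using $\omega=(x+y)^2-xy$, we obtain
$$\int_0^\infty q(H_t)\,dt=m_2m_{-1}+6m_1-\mathbb E\frac{2xy}{x+y}-\frac4{2m_2+m_1^2}\,\mathbb E\frac{\rho(x)\rho(y)}{x+y}. \tag{5}$$

By the Cauchy–Schwarz inequality,
$$\mathbb E\frac{2xy}{x+y}\ge\frac{2(\mathbb E\,xy)^2}{\mathbb E[xy(x+y)]}=\frac{m_1^3}{m_2},\qquad 
\mathbb E\frac{\rho(x)\rho(y)}{x+y}\ge\frac{\big(\mathbb E\sqrt{\rho(x)}\big)^4}{2m_1}\ge\frac{(2m_1^2+m_2)^2}{2m_1}.$$
The last step is Jensen's inequality: $\sqrt\rho$ is convex because $\rho$ has negative discriminant. Let $\nu=m_2/m_1^2\ge1$. Then (5) is at most $m_2m_{-1}-m_1\psi$, where
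$$\psi=\frac1\nu+\frac{2(\nu+2)^2}{2\nu+1}-6=\frac1\nu+\frac{2(\nu-1)^2}{2\nu+1}\ge\frac{2\nu^2-4\nu+5}{3\nu}\ge\frac{2\nu}5 .$$
The final inequality is equivalent to $(2\nu-5)^2\ge0$. Substituting into (4) gives $m_{-1}\,u^*Ku\ge2m_2/(5m_1)$, and $0<m_{-1}\le1$. ∎

### 3.3 A Weighted Bound for the Error

We now bound the error on the range of $U$ by the error on its complement. The constant does not depend on the weight, which may be arbitrarily ill-conditioned.

**Lemma 6.** *For every $\tau>0$,*
$$\big\|(\Delta+\tau I)^{-1/2}YQ\big\|_F^2\le91\kappa\,\big\|(\Delta+\tau I)^{-1/2}\Delta N\big\|_F^2 .$$

*Proof.* From $S=T+Y$ and $R=TY+YS$ we get
$$G=T^2Y+2TYS+YK. \tag{6}$$
Let $W=YQ$ and $C=\Delta N=-YN$, so that $Y=WQ^\top-CN^\top$. Define
$$\Pi(\lambda)=\lambda^2I+2\lambda\,Q^\top SQ+Q^\top KQ,\qquad \Gamma(\lambda)=N^\top(2\lambda S+K)Q .$$
For an eigenpair $(\lambda,x)$ of $T$, the equation $x^\top GQ=0$ becomes
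$$x^\top W\,\Pi(\lambda)=x^\top C\,\Gamma(\lambda). \tag{7}$$

Let $a\in\mathbb C^r$ be a unit vector. Put $u=Qa$, $m_j=u^*S^ju$ and $\chi=u^*Ku$. Then $a^*\Pi(\lambda)a=\lambda^2+2m_1\lambda+\chi$. By Lemma 5 its coefficients are positive, so its roots have negative real parts. Hence $\Pi$ is invertible on the closed right half-plane. The function $F=\Gamma\Pi^{-1}$ is analytic there and vanishes at infinity.

Next we bound $F$ on the imaginary axis. For real $y$,
$$\|\Pi(iy)a\|^2\ge(\chi-y^2)^2+4m_1^2y^2=(y^2-\chi+2m_1^2)^2+4m_1^2(\chi-m_1^2).$$
This is always at least $4y^2$. If $\chi\le2m_1^2$, it is at least $\chi^2$, which is at least $\frac4{25}m_2$ by Lemma 5 and $m_2\ge m_1^2$. Otherwise it is at least $2m_1^2\chi\ge\frac45m_2$. Thus
$$\|\Pi(iy)a\|\ge\max\big(2|y|,\ \tfrac25\sqrt{m_2}\big).$$
Since $\chi\ge0$, we have $\|Tu\|^2\le2m_2$. Using $K=2S^2-T^2$ and Lemma 4(a),
$$\|\Gamma(iy)a\|\le2|y|\,\|SN\|+2\|SN\|\,\|Su\|+\|T\|\,\|Tu\|\le\sqrt\kappa\,\big(2|y|+(2+\sqrt2)\sqrt{m_2}\big).$$
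It follows that $\|F(iy)\|^2\le\big(1+\frac52(2+\sqrt2)\big)^2\kappa\le91\kappa$. By the maximum principle this bound holds throughout the right half-plane.

Finally, let $\Phi=(\Delta+\tau I)^{-1}$. Expanding $A=(T-\Delta)^2$ gives $T\Delta+\Delta T=D+\Delta^2$. Therefore
$$T\Phi+\Phi T=\Phi\,(D+\Delta^2+2\tau T)\,\Phi\succeq0 .$$
The claim follows from (7) and Lemma 2. ∎

## 4 Error Analysis

### 4.1 Updating the Square Root

**Theorem 7.** *Every second-order critical point $U\in\mathbb R^{n\times r}$ of $f$ satisfies*
$$\big\|(A+ZZ^\top)^{1/2}-(A^{1/2}+UU^\top)\big\|_F\le1300\,\kappa^3\,\varepsilon_r .$$
*In particular, if $r\ge\operatorname{rank}\Delta$ then $UU^\top=\Delta$.*

*Proof.* We keep the scaling and notation of Section 3, and assume $\operatorname{rank}U=r<n$ and $\eta:=\|Y\|_F>0$. Let $x_i$ be orthonormal eigenvectors of $\Delta$ for the eigenvalues $d_i$. Put $p_i=\|N^\top x_i\|^2$, so that $\|Q^\top x_i\|^2=1-p_i$. Since $\sum_i(1-p_i)=r$, we can define
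$$\theta=\sum_{i\le r}p_i=\sum_{i>r}(1-p_i),\qquad \xi=\sigma\sqrt\theta,\qquad h=\sum_{i\le r}d_ip_i .$$
We have $\sum_id_i^2p_i=\|YN\|_F^2\le\eta^2$, so the Cauchy–Schwarz inequality gives $\sigma h\le\eta\xi$.

First we bound $\eta$ in terms of $\xi$. By Lemma 4,
$$4\eta^2\le-\langle G,\Delta_r\rangle-\langle G,\Delta-\Delta_r\rangle\le6\kappa\sigma h+5\kappa\eta\,\varepsilon_r .$$
Hence
$$\eta\le\tfrac32\kappa(\xi+\varepsilon_r). \tag{8}$$

Next we bound $\xi$. Let $\delta=1/(600\kappa^2)$ and $\tau=\delta\sigma$. Lemma 6 gives
$$\sum_i\frac{\|x_i^\top YQ\|^2}{d_i+\tau}\le91\kappa\sum_i\frac{d_i^2p_i}{d_i+\tau}\le91\kappa\Big(h+\frac{\varepsilon_r^2}\tau\Big).$$
Now $x_i^\top YQ=x_i^\top Q\,(Q^\top XQ-d_iI)$ and $Q^\top XQ\succeq\sigma I$. So if $d_i\le\tau$, the $i$th term on the left is at least $(1-\delta)^2\sigma^2(1-p_i)/(2\tau)$. Since $182/(1-\delta)^2\le200$ and $\tau h\le\delta\eta\xi$,
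$$\sigma^2\sum_{i:\,d_i\le\tau}(1-p_i)\le200\kappa\,(\delta\eta\xi+\varepsilon_r^2).$$
For the indices $i>r$ with $d_i>\tau$ we use $\sigma^2(1-p_i)\le d_i^2/\delta^2$. Adding the two contributions gives
$$\xi^2\le200\kappa\delta\,\eta\xi+(200\kappa+\delta^{-2})\,\varepsilon_r^2 .$$

By (8), the first term on the right is at most $\frac12\xi(\xi+\varepsilon_r)$. Therefore
$$\xi^2\le\xi\varepsilon_r+(849\kappa^2\varepsilon_r)^2,$$
and so $\xi\le850\kappa^2\varepsilon_r$. Substituting into (8) completes the proof. ∎

The rank of the perturbation has played no role so far. When it is small, the decay of the $d_i$ lets us trade the factor $\kappa^3$ for extra columns.

**Corollary 8.** *Let $r_0\ge0$ be an integer, let $0<\gamma\le1$, and suppose that*
$$r\ \ge\ r_0+k\Big\lceil\frac1{\pi^2}\log(4\sqrt\kappa)\,\log\frac{5200\kappa^3}\gamma\Big\rceil .$$
*Then every second-order critical point $U\in\mathbb R^{n\times r}$ of $f$ satisfies $\|UU^\top-\Delta\|_F\le\gamma\,\varepsilon_{r_0}$.*

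*Proof.* Let $l$ be the integer that multiplies $k$. Squaring the bound of Lemma 1 and summing over $j>r_0$ gives $\varepsilon_r\le\varepsilon_{r_0+kl}\le\gamma\,\varepsilon_{r_0}/(1300\kappa^3)$. Apply Theorem 7. ∎

With $\gamma=1$, every local minimizer is at least as accurate as the truncated SVD of rank $r_0$. With $r_0=0$, the errors of all local minimizers decay in $r$ at least at the geometric rate of Lemma 1.

### 4.2 Downdates and Inverse Square Roots

Algorithm 1 of Shmueli et al. (2022) approximates $B^{\beta/2}$, where now $B=A+\alpha ZZ^\top\succ0$ and $\alpha,\beta=\pm1$. It solves the updating problem for the pair $(A^\alpha,B^\alpha)$, whose difference $B^\alpha-A^\alpha$ is positive semidefinite of rank at most $k$. If $\beta\ne\alpha$, it then inverts the result. Here $\kappa$ denotes the ratio of the largest to the smallest eigenvalue of $A$ and $B$ taken together.

**Corollary 9.** *Suppose that the Riccati solver in this algorithm returns a second-order critical point with $r$ columns. Then the Frobenius error of the output is at most $c$ times that of the best rank-$r$ correction to $A^{\beta/2}$, where $c=1300\kappa^3$ if $\alpha=\beta$ and $c=1300\kappa^4$ otherwise.*

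*Proof.* The case $\alpha=\beta$ is Theorem 7. Otherwise, use the scaling and notation of Section 3 for the pair $(A^\alpha,B^\alpha)$. The error is $\|S^{-1}-T^{-1}\|_F=\|S^{-1}YT^{-1}\|_F\le\|Y\|_F$. The exact correction is $-E^{-1}\Delta T^{-1}$, whose $i$th singular value is at least $d_i/\kappa$. So the best rank-$r$ error is at least $\varepsilon_r/\kappa$, and Theorem 7 applies. ∎

### 4.3 Lyapunov Equations

Theorem 7 also holds for the objective $\frac12\|EUU^\top+UU^\top E-D\|_F^2$, where $\Delta$ now solves $E\Delta+\Delta E=D$ and $\kappa$ is the condition number of $E^2$. To see this, set $S=T=M=E$, $K=E^2$, $Y=X-\Delta$ and $R=EY+YE$. Equations (1), (2), (3) and (6) remain valid. The bounds on $SQ$ and $SN$ and Lemma 5 are immediate. Lemma 4(c) follows from $\langle G,Y\rangle=\|R\|_F^2$, and in Lemma 6 we have $T\Delta+\Delta T=D\succeq0$. The rest of the proof is unchanged.

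## 5 Lower Bounds

### 5.1 Spurious Local Minima

The factor in Theorem 7 must grow at least linearly with $\kappa$.

**Proposition 10.** *For every $\kappa>1$ there is an instance with $n=k=2$ and $r=1$ in which $f$ has a strict local minimizer that is not global and whose error exceeds $\frac\kappa4\,\varepsilon_1$.*

*Proof.* Let $b=\sqrt\kappa$, and choose $\gamma$ with $\max(b,b^2/4)<\gamma<(b+1)^2/4$. For small $t>0$ let
$$E=\operatorname{diag}(b-t,\,1),\qquad T=\operatorname{diag}(b,\,1+\gamma t),\qquad U=(\sqrt t,\,0)^\top .$$
Then $R=\operatorname{diag}(0,-\varrho)$ with $\varrho=2\gamma t+\gamma^2t^2$, and $GU=0$. For $V=(v_1,v_2)^\top$, the bracket in (2) equals
$$8tb^2v_1^2+\big(t(b+1)^2-(2+t)\varrho\big)v_2^2 .$$
This is positive definite for small $t$, because $4\gamma<(b+1)^2$. The error at $U$ is $\gamma t$, while $\varepsilon_1=t$. Finally, $f(U)\sim2\gamma^2t^2$ as $t\to0$, whereas the point $(0,\sqrt{\gamma t})^\top$ has $f\sim2b^2t^2$. ∎

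The best exponent of $\kappa$ in Theorem 7 therefore lies between $1$ and $3$. We have not determined it.

### 5.2 Necessity of the Extra Columns

The overhead in Corollary 8 has the right order in both $k$ and $\kappa$, and global optimization would not reduce that order. In the following instance, the dominant part of $\Delta$ contributes almost nothing to the residual.

**Theorem 11.** *For all integers $k\ge1$ and $\ell\ge5$ there is an instance with $\operatorname{rank}Z=k$ and $\kappa\le e^{117\ell}$ in which every global minimizer of $f$ with $r=k\ell^2$ columns satisfies*
$$\|UU^\top-\Delta\|_F>\varepsilon_k .$$

*Proof.* Let $a_0=e^{-57\ell}$ and $g_0=e^{33\ell}$. For $1\le j\le\ell^2$ let $a_j=e^{j/\ell}$ and $g_j=1$. Put $z_j=\sqrt{2a_jg_j}$ and $\mu=e^{-10\ell}$. For $t>0$ define
$$E=\operatorname{diag}(a)\otimes I_k,\qquad Z=\sqrt t\;z\otimes I_k .$$
Thus $n=r+k$. We call the first $k$ coordinates block $0$ and the others block $1$.

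As $t\to0$ we have $\kappa\to e^{116\ell}$. From $E\Delta+\Delta T=D$ we also get $\Delta/t\to C\otimes I_k$, where
$$C_{ij}=\frac{z_iz_j}{a_i+a_j}=\sqrt{g_ig_j}\;\operatorname{sech}\Big(\tfrac12\log\frac{a_i}{a_j}\Big).$$
The numbers $\ell\log a_j$ are distinct integers. So the matrix of hyperbolic secants is a principal submatrix of the Toeplitz matrix $[\operatorname{sech}((i-j)/(2\ell))]_{i,j\in\mathbb Z}$. By Poisson summation, its symbol at $\varphi\in[-\pi,\pi]$ is
$$2\pi\ell\sum_{p\in\mathbb Z}\operatorname{sech}\big(\pi\ell(\varphi+2\pi p)\big)\ \ge\ 2\pi\ell\,e^{-\pi^2\ell}\ >\ 2\mu .$$
Hence $C\succeq2\mu\operatorname{diag}(g)$. By interlacing, the eigenvalues of $C$ after the first are bounded by those of its trailing $\ell^2\times\ell^2$ block, whose Frobenius norm is at most $\ell^2$. We can therefore fix $t$ so small that
$$\kappa\le e^{117\ell},\qquad \Delta\succeq t\mu\operatorname{diag}(g)\otimes I_k,\qquad \varepsilon_k\le2t\sqrt k\,\ell^2. \tag{9}$$

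Consider the correction $0\oplus\big((E_{11}^2+D_{11})^{1/2}-E_{11}\big)$, which is positive semidefinite of rank at most $r$. Its residual vanishes on the $(1,1)$ block and equals $-D$ elsewhere. Consequently, the residual $R$ of a global minimizer $U$ satisfies
$$\|R\|_F^2\le2kt^2z_0^2\|z\|^2\le8kt^2(\ell^2+1)e^{-23\ell}\le kt^2\mu^2 .$$
Let $Y=UU^\top-\Delta$. By (1), $M\succeq E$ and $E_{11}\succeq I$,
$$\|R\|_F^2\ge4\operatorname{tr}(MYMY)\ge4\operatorname{tr}(EYEY)\ge4\|Y_{11}\|_F^2 .$$
Thus $\|Y_{11}\|_F\le t\sqrt k\,\mu/2$.

Write $\|Y\|_F=t\sqrt k\,y$. Choose $N\in\mathbb R^{n\times k}$ with orthonormal columns and $U^\top N=0$. Split it as $N=N_0+N_1$, where $N_i$ is supported on the rows of block $i$. Since $N^\top\Delta N=-N^\top YN$, Eq. (9) gives
$$t\mu g_0\|N_0\|_F^2\le\operatorname{tr}(N^\top\Delta N)\le tky .$$
It also gives
$$tk\mu\le\operatorname{tr}(N^\top\Delta N)=-\operatorname{tr}(N_1^\top YN_1)-\operatorname{tr}\big(N_0^\top Y(N+N_1)\big)\le\frac{tk\mu}2+2t\sqrt k\,y\,\|N_0\|_F .$$
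The second inequality says that $y^2\|N_0\|_F^2\ge k\mu^2/16$. Combining it with the first,
$$y^3\ge\frac{\mu^3g_0}{16}=\frac{e^{3\ell}}{16}.$$
For $\ell\ge5$ this implies $y>2\ell^2$, and the claim follows from (9). ∎
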